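\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\A}{\mathbb{A}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\msg}{\mathsf{msg}}
\newcommand{\non}{\mathsf{non}}
\newcommand{\unique}{\mathsf{unique}}
\newcommand{\cs}{\mathsf{cs}}
\newcommand{\enc}[2]{\{\!|#1|\!\}_{#2}}
\newcommand{\cons}{\,\hat{\ }\,}

\title{Characteristic Skeletons without Hulls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guttman reduced the verification of a security goal
$\forall\vec x\,(\phi\supset\exists\vec y\,\psi)$ to two statements.
(1) A satisfiable $\phi$ has a characteristic skeleton. (2) The goal
holds iff its conclusion holds in the shapes of that skeleton. We give
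a short proof that replaces his recursion on $\phi$, and the hull
construction beneath it, by a single quotient: identify whatever all
models of $\phi$ identify.

As printed, both statements have counterexamples, because
homomorphisms must preserve the nodes where fresh values originate. We
prove both under a condition on $\phi$ that we call \emph{stability},
and show that without it there is no characteristic skeleton. If the
origination requirements on homomorphisms and on the starting
structure are dropped, the same proof works for every satisfiable
$\phi$.
\end{abstract}

\section{Introduction}

Many authentication and secrecy properties of a cryptographic protocol
can be written as sentences
\begin{equation}\label{eq:goal}
  \forall\vec x\,(\phi\supset\exists\vec y\,\psi),
\end{equation}
where $\phi$ is a conjunction of atomic formulas and $\psi$ is a
disjunction of such conjunctions. Guttman~\cite{G09} interprets them
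in \emph{skeletons}. A skeleton records some sessions of honest
participants, an ordering of their events, and assumptions about fresh
values and uncompromised keys. It is \emph{realized} if the adversary
can supply every message received in it. A protocol \emph{achieves} a
goal that is true in all its realized skeletons.

His main theorem has two parts. First, a procedure turns each
satisfiable $\phi$ into a \emph{characteristic} model, one with a
unique assignment-preserving homomorphism to every model of
$\phi$~\cite[Thm.~5.2]{G09}. Second, it suffices to
check~(\ref{eq:goal}) in the minimal realized images of that model,
its \emph{shapes}~\cite[Thm.~6.1]{G09}.

His construction adds one conjunct at a time, with five cases, and is
verified by a matching induction. When a fresh value comes to
originate twice, the structure is repaired by passing to its
\emph{hull}. The universality of hulls and the factorization through
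shapes are imported from~\cite[extended version, Props.~6
and~8]{DGT07}.

\paragraph{Main Results.} We write down the sessions that $\phi$
mentions, and identify two nodes or values when every model of $\phi$
does. Call the result $\A_\phi$. Hulls are then unnecessary. If a
fresh value originates at two nodes of $\A_\phi$, and the maps to the
models preserve origination, then every model identifies those nodes,
so they were equal already.

The proviso about origination cannot be removed, and the theorem
of~\cite{G09} is false as printed (Section~\ref{sec:examples}). We
call a satisfiable $\phi$ \emph{stable} if the values it declares
fresh or uncompromised are atoms in $\A_\phi$, and the maps to its
models preserve their points of origination. We prove the following.
\begin{itemize}
\item For stable $\phi$, the structure $\A_\phi$ is a characteristic
  skeleton and can be computed (Thm.~\ref{thm:char}). Its shapes
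  determine whether the goal is achieved (Thm.~\ref{thm:goal}).
\item Only stable claims have characteristic skeletons
  (Prop.~\ref{prop:nec}). So we obtain the first part of Guttman's
  theorem whenever it is true, and the second part whenever the
  characteristic skeleton that it refers to exists.
\item For every satisfiable $\phi$, the universal property and the
  shape test hold for maps that need not preserve origination
  (Lemma~\ref{lem:quot}, Thm.~\ref{thm:goal}). In this generality
  $\A_\phi$ need not be a skeleton.
\end{itemize}
The only outside ingredient is unification; in particular, we prove
the factorization through shapes. The gain is in the proof rather than
in running time, since our procedure is a finite exhaustive search.

\paragraph{Some Related Work.} The language and the two statements are
Guttman's. Skeletons, hulls and shapes are due to Doghmi, Guttman and
Thayer~\cite{DGT07}, as is the statement of Lemma~\ref{lem:shape} for
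homomorphisms. Its proof is a standard finiteness argument;
see~\cite{DGR18} for minimality among finite models generally.

The closest later work is Ramsdell's~\cite{R12,R14}. He observed that
Guttman's first result needs correction, and added a predicate naming
the point of origination. His short proof starts from a skeleton and
builds a formula describing it. It does not construct a skeleton from
a given claim, and his second theorem takes factorization through
shapes as a hypothesis. That substitution can destroy a point of
origination is also, as we recall it, treated under the name
de-origination in the specification of the shapes analyzer
\textsc{cpsa}~\cite{spec}. Guttman returned to characteristic
skeletons in a richer language~\cite{G14}, which is used
in~\cite{RGL16,MT26}. We make no claim about that language.

Two ideas in our proof are classical. Using the variables of a
conjunction as the elements of a structure comes from Chandra and
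Merlin~\cite{CM77}. Dividing by the intersection of all kernels is
Birkhoff's construction of free algebras~\cite{B35}. What we add is
that this one quotient does all the work of the recursion and the
hulls, together with the exact condition under which it is
characteristic.

\paragraph{Structure of this Paper.} Section~\ref{sec:examples} gives
the counterexamples. Sections~\ref{sec:language}
and~\ref{sec:skeletons} recall the definitions. The two parts of the
theorem are proved in Sections~\ref{sec:char} and~\ref{sec:goals}.

\paragraph{Strand Spaces.} A session is represented by a \emph{strand}
$n_1\Rightarrow\cdots\Rightarrow n_j$. Each node $n$ has a message
$\msg(n)$ and a direction, $+$ for sending or $-$ for receiving. We
fix a \emph{protocol} $\Pi$, given by finitely many strands called
\emph{roles}; Guttman's listener is one of them. The
\emph{ingredients} of a message $t$ are $t$ itself, the ingredients of
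both halves if $t$ is a concatenation, and those of the plaintext if
$t$ is an encryption. We write $u\sqsubseteq t$ when $u$ is one of
them. A value \emph{originates} at $n$ if $n$ is a sending node and is
the first node of its strand to have that value as an ingredient.

\section{Examples}\label{sec:examples}

Take the role $\langle -a,+b\rangle$, with nonces $a$ and $b$. Let
$\mathtt{R}(m,a,b)$ say that $m$ is the second node of such a strand.
The formula $\mathtt{Unq}(b)$ declares $b$ fresh, so that it may
originate at most once. If it does originate, homomorphisms must
preserve the place~\cite[Def.~4.1, clause~4b]{G09}.

\paragraph{A Claim with No Characteristic Skeleton.} The claim
$\mathtt{R}(m,a,b)\land\mathtt{Unq}(b)$ has a model with $a\neq b$. A
characteristic model maps to that one, so it too has $a\neq b$, and in
it $b$ originates at $m$. But the strand $\langle -b,+b\rangle$, with
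$b$ declared fresh, is also a model. Nothing originates there, so the
required homomorphism does not exist. The Needham--Schroeder responder
shows the same behavior.

\paragraph{A Goal That Is Wrongly Accepted.} Consider the universal
closure of
\[
  \mathtt{R}(m,a,b)\land\mathtt{R}(n,c,b)\land\mathtt{Unq}(b)
  \;\supset\; m=n .
\]
Guttman's procedure finds $b$ originating on two strands, and the hull
merges them. Hence $m=n$ holds in every shape. Now let one strand
$\langle -a,+b\rangle$ finish before a second strand
$\langle -b,+b\rangle$ begins, with $a\neq b$ and only $b$ declared
fresh. Here $b$ originates once. The adversary can invent $a$ and
forward $b$, so this is a realized skeleton, and it refutes the goal.

\section{Language}\label{sec:language}

Variables range over nodes and messages. Terms are formed from
variables by the unary symbols $\mathtt{sk}$, $\mathtt{pk}$ and
$\mathtt{inv}$. The atomic formulas are $\mathtt{false}$, equations,
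$\mathtt{Non}(t)$, $\mathtt{Unq}(t)$, $\mathtt{Col}(m,n)$,
$\mathtt{Preceq}(m,n)$, and the \emph{role formulas}
$\mathtt{RP}_{\rho,j}(m,t_1,\ldots,t_k)$. A role formula has one
argument $t_i$ for each parameter in the first $j$ nodes of the role
$\rho$.

\begin{definition}
A \emph{claim} is a conjunction of atomic formulas in which the role
conjuncts have distinct variables as first arguments, and every
variable occurs in a role conjunct. A \emph{goal} is a
sentence~(\ref{eq:goal}) in which $\phi$ is a claim with variables
$\vec x$, the $\vec y$ are other variables, and $\psi$ is a possibly
empty disjunction of conjunctions of atomic formulas.
\end{definition}

Every security claim of~\cite{G09} is a claim in this sense. Universal
variables absent from $\phi$ are dealt with in a footnote to
Thm.~\ref{thm:goal}.

\section{Skeletons, Homomorphisms, and Satisfaction}
\label{sec:skeletons}

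\paragraph{Message Algebra.} Names, nonces, texts and keys are
disjoint sorts. Symmetric keys form a subsort of keys, and the sort of
messages contains everything. Each sort has infinitely many
\emph{parameters}; those of sort message are \emph{indeterminates}.
The \emph{atoms} are generated from the other parameters by the
operators $\mathsf{sk}$ and $\mathsf{pk}$, from names to keys, and by
key inverse. The only relations are $(K^{-1})^{-1}=K$, and $K^{-1}=K$
for symmetric $K$. A \emph{leaf} is an atom or an indeterminate. Each
leaf is built on one parameter, and at most five leaves are built on
any parameter.

\emph{Messages} are generated freely from leaves by encryption
$\enc{t}{u}$ and by concatenation $t\cons u$, which may bear a tag. A
\emph{substitution} replaces each parameter by a message of its sort.
Two substitutions that agree on $t$ agree on all parameters in $t$.
Also, an atom is an ingredient of $\alpha(t)$ iff it is an ingredient
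of $\alpha(\ell)$ for some leaf $\ell\sqsubseteq t$.

As in~\cite{G09}, we use most general unifiers (see the Appendix). A
solvable finite system of equations, in a finite set $V$ of
parameters, has a computable solution $\theta$ such that every
solution equals some $\alpha\circ\theta$ on $V$. Solvability is
decidable.

\paragraph{Skeletons.} It helps to name the structures and maps that
are free of origination requirements.

\begin{definition}
A \emph{frame} $\A$ consists of finitely many disjoint strands, each a
substitution instance of an initial segment of a role; a partial order
$\preceq$ on their nodes that includes $\Rightarrow$; and two sets
$\non_\A$ and $\unique_\A$ of messages, its \emph{declared values}.
It is a \emph{skeleton} if the declared values are atoms, those in
$\non_\A$ originate nowhere, and those in $\unique_\A$ originate at
most once.
\end{definition}

A skeleton is \emph{realized} if the message of each receiving node
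can be derived by concatenation, separation, encryption, and
decryption with the matching key. The permitted inputs are the
messages sent at preceding nodes, indeterminates, undeclared atoms,
and members of $\unique$ that originate nowhere.

\begin{definition}\label{def:map}
A \emph{map} $H\colon\A\to\B$ of frames is a function $\zeta$ on nodes
together with a substitution $\alpha$, such that:
\begin{enumerate}
\item $\zeta$ sends each strand, in order, onto an initial segment of
  a strand; it preserves directions; and
  $\msg(\zeta(n))=\alpha(\msg(n))$;
\item $\zeta$ preserves $\preceq$;
\item $\alpha(\non_\A)\subseteq\non_\B$ and
  $\alpha(\unique_\A)\subseteq\unique_\B$.
\end{enumerate}
It is a \emph{homomorphism} if, whenever $a\in\unique_\A$ originates
at $n$, $\alpha(a)$ originates at $\zeta(n)$.
\end{definition}

We write $H$ for either component. Following~\cite{G09}, we identify
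maps that differ only on parameters absent from the messages of $\A$.
By Clause~1, \emph{a map is then determined by its action on nodes}.

\paragraph{Semantics.} An assignment $\sigma$ into a frame sends
variables to messages and to nodes of the frame. It extends to terms
by the key operators, and an atomic formula with an undefined term is
false. $\mathtt{Non}$ and $\mathtt{Unq}$ mean membership in $\non$ and
$\unique$, $\mathtt{Preceq}$ means $\preceq$, and $\mathtt{Col}$ means
lying on one strand. The formula $\mathtt{RP}_{\rho,j}(m,\vec t\,)$
holds if the strand of $\sigma(m)$, up to that node, is the instance
of the first $j$ nodes of $\rho$ with parameter values
$\sigma(\vec t\,)$.

A \emph{model} of a claim $\phi$ is a skeleton $\B$ with an assignment
$\tau$ to the variables of $\phi$ such that $\B,\tau\models\phi$. The
claim is \emph{satisfiable} if it has a model. Thus $\Pi$ achieves the
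goal~(\ref{eq:goal}) iff every realized model of $\phi$ satisfies
$\exists\vec y\,\psi$.

\begin{lemma}\label{lem:pres}
Let $\chi$ be built from atomic formulas by $\land$, $\lor$ and
$\exists$, and let $H\colon\A\to\B$ be a map. If
$\A,\sigma\models\chi$, then $\B,H\circ\sigma\models\chi$.
\end{lemma}

\begin{proof}
Substitutions commute with the key operators, so values of terms, and
hence equations, are preserved. Clause~1 of Def.~\ref{def:map}
preserves role formulas and $\mathtt{Col}$, Clause~2 preserves
$\mathtt{Preceq}$, and Clause~3 preserves $\mathtt{Non}$ and
$\mathtt{Unq}$. The connectives are immediate, and $H$ sends witnesses
to witnesses.
\end{proof}

\section{Characteristic Skeletons}\label{sec:char}

\begin{definition}
A model $\A,\sigma$ of $\phi$ is \emph{characteristic} if, for every
model $\B,\tau$, exactly one homomorphism $H\colon\A\to\B$ has
$H\circ\sigma=\tau$. We then call $\A$ a \emph{characteristic
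skeleton}.
\end{definition}

\paragraph{Constructing the Quotient.} Call the first arguments of
role conjuncts \emph{node variables}, and the remaining variables of
$\phi$ \emph{message variables}. For $\phi$ to hold, its terms must be
defined, its role arguments must have the right sorts, and nodes must
not be confused with messages. If these demands conflict, $\phi$ is
\emph{ill-sorted} and has no model. Otherwise each message variable
has a largest admissible sort, since every term has just one variable
and any two sorts are nested or disjoint. Regard the variable as a
parameter of that sort. The message terms of $\phi$ are now leaves.

For each conjunct $\mathtt{RP}_{\rho,j}(m,\vec t\,)$, take a separate
copy of the first $j$ nodes of $\rho$, instantiated with $\vec t$, and
call its last node $m$. These are the \emph{formal strands}. Let $D$
be the finite set of their nodes together with all leaves built on
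message variables.

A model $\B,\tau$ gives a value to every member of $D$. On leaves,
$\tau$ acts as a substitution. On nodes, we let it send the $i$th node
of the strand of $m$ to the $i$th node of the strand of $\tau(m)$, so
that $\msg(\tau(p))=\tau(\msg(p))$. The \emph{kernel} of the model is
the relation $\tau(d)=\tau(e)$ on $D$.

Given an equivalence relation $\approx$ on $D$, let $\theta$ be a most
general unifier of the equations
\[
  d=e\quad\text{for leaves }d\approx e,
  \qquad\qquad
  \msg(p)=\msg(q)\quad\text{for nodes }p\approx q .
\]
The \emph{quotient by $\approx$} is the following structure.
\begin{itemize}
\item Its nodes are the classes $[p]$ of formal nodes, with the
  direction of $p$ and the message $\theta(\msg(p))$. We put
  $[p]\Rightarrow[q]$ when $p\Rightarrow q$.
\item Its order is the reflexive transitive closure of $\Rightarrow$
  and the pairs $([m],[n])$ for conjuncts $\mathtt{Preceq}(m,n)$.
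\item Each conjunct $\mathtt{Non}(t)$ puts $\theta(t)$ into $\non$,
  and each $\mathtt{Unq}(t)$ puts $\theta(t)$ into $\unique$.
\item Its assignment sends a node variable $m$ to $[m]$ and a message
  variable $v$ to $\theta(v)$.
\end{itemize}
For arbitrary $\approx$ this need not define a frame. For satisfiable
$\phi$, define
\[
  d\sim e \quad\text{iff}\quad
  \tau(d)=\tau(e)\ \text{ in every model $\B,\tau$ of $\phi$},
\]
and let $\A_\phi,\sigma_\phi$ be the quotient by $\sim$.

\begin{lemma}\label{lem:quot}
If $\phi$ is satisfiable, then $\A_\phi$ is a frame and
$\A_\phi,\sigma_\phi\models\phi$. For each model $\B,\tau$, exactly
one map $H\colon\A_\phi\to\B$ has $H\circ\sigma_\phi=\tau$.
\end{lemma}

\begin{proof}
In each model, $\tau$ solves the equations. So $\theta$ exists, and
$\tau=\alpha\circ\theta$ on message variables for some $\alpha$. Put
$\zeta([p])=\tau(p)$, which is well defined by the choice of $\sim$.

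Equivalent nodes have the same position and direction, since they
coincide in a model. A node of a model has at most one successor and
one predecessor. So if $p\Rightarrow p'$ and $q\Rightarrow q'$, then
$p\sim q$ iff $p'\sim q'$. The classes therefore form disjoint
strands. Each is the $\theta$-instance of a formal strand, namely any
one that meets its last class. Every $\zeta$ preserves the pairs
generating $\preceq$. So if $[p]\preceq[q]\preceq[p]$, every model
identifies $p$ and $q$, and $[p]=[q]$. Hence $\A_\phi$ is a frame, and
$(\zeta,\alpha)$ is a map carrying $\sigma_\phi$ to $\tau$. It is the
only one, because every strand ends in some $[m]$, whose image must be
$\tau(m)$.

The role, $\mathtt{Preceq}$, $\mathtt{Non}$ and $\mathtt{Unq}$
conjuncts hold by construction, and $\mathtt{false}$ is not a
conjunct. A conjunct $d=e$ holds because $d\sim e$. For
$\mathtt{Col}(m,n)$, suppose by symmetry that the formal strand of $n$
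is at least as long as that of $m$. Let $p$ be its node in the
position of $m$. Every model identifies $m$ with $p$, so $[m]=[p]$
lies on the strand of $[n]$.
\end{proof}

We call the maps of Lemma~\ref{lem:quot} \emph{canonical}.

\begin{definition}\label{def:stable}
A claim $\phi$ is \emph{stable} if it is satisfiable, the declared
values of $\A_\phi$ are atoms, and whenever a declared value $a$
originates at a node $n$ of $\A_\phi$, $H(a)$ originates at $H(n)$ for
every canonical $H$.
\end{definition}

The procedure $\cs(\phi)$ runs through the equivalence relations
$\approx$ on $D$. It keeps those whose quotient is a model of $\phi$
with kernel $\approx$, which is a finite check. It returns the
quotient by a kept relation with the most classes. It fails if it
keeps none, or if $\phi$ is ill-sorted.

\begin{thm}\label{thm:char}
If $\phi$ is unsatisfiable, $\cs(\phi)$ fails. If $\phi$ is stable,
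$\cs(\phi)$ returns $\A_\phi,\sigma_\phi$, and this is a
characteristic model of $\phi$.
\end{thm}

\begin{proof}
The procedure returns only models, which gives the first statement.

Let $\phi$ be stable. A member of $\non$ cannot originate in
$\A_\phi$, or its image would originate in a model. If a member of
$\unique$ originates at $[p]$ and at $[q]$, then in every model its
image originates at $\tau(p)$ and at $\tau(q)$. These nodes must
coincide, so $p\sim q$. Thus $\A_\phi$ is a skeleton. By stability the
canonical maps are homomorphisms, so $\A_\phi,\sigma_\phi$ is
characteristic by Lemma~\ref{lem:quot}.

Its kernel includes $\sim$, and is included in the kernel of every
model, to which it maps. So its kernel is $\sim$, and $\sim$ is kept.
Any other kept relation is the kernel of a model, so it properly
includes $\sim$ and has fewer classes.
\end{proof}

With Lemma~\ref{lem:pres}, it follows that a stable $\phi$ can be
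satisfied in a skeleton $\B$ iff there is a homomorphism
$\A_\phi\to\B$.

\paragraph{Which Claims Are Stable.} The next two propositions
describe the scope of our hypothesis. Neither is used in proving
Thm.~\ref{thm:char} or Thm.~\ref{thm:goal}.

\begin{prop}\label{prop:suff}
Suppose no role originates an indeterminate. Suppose also that when a
role originates an atom, no earlier node of that role has as an
ingredient an indeterminate or an atom of the same sort, counting all
keys as one sort. Then every satisfiable claim whose $\mathtt{Non}$
and $\mathtt{Unq}$ arguments have atomic sorts is stable.
\end{prop}

\begin{proof}
The declared values are atoms. Let one of them, $a$, originate at the
$i$th node of a strand obtained from the role $\rho$ by a substitution
$\gamma$. Then $a\sqsubseteq\gamma(\ell)$ for a leaf $\ell$ that
originates at the $i$th node of $\rho$. So $\ell$ is an atom of the
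sort of $a$. No instance of $\rho$ has an ingredient of that sort
before its $i$th node, so every map preserves this origination.
\end{proof}

The condition on roles holds for Blanchet's protocol and its
correction, the running examples of~\cite{G09}, with the secret taken
to be a text.

\begin{prop}\label{prop:nec}
A claim that has a characteristic model is stable.
\end{prop}

\begin{proof}
Let $(\zeta,\alpha)\colon\A_\phi\to\B$ be the canonical map to a
characteristic model. As $\B$ maps to every model, its kernel is
$\sim$, so $\zeta$ is injective. Every leaf built on a parameter of
$\A_\phi$ is $\theta(d)$ for some $d\in D$ (see the Appendix). So
$\alpha$ is injective on these leaves too. The declared values are
leaves, since their images are atoms.

Let $\gamma(\A_\phi)$ be the frame obtained by applying a substitution
$\gamma$ to all messages and declared values. Then $\alpha(\A_\phi)$
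is a skeleton, being a copy of part of $\B$. Whenever
$\gamma(\A_\phi)$ is a skeleton, it is a model by
Lemma~\ref{lem:pres}. In that case $\B$ maps to it, and so
\begin{equation}\label{eq:inst}
  \gamma(x)\text{ is an instance of }\alpha(x)
  \text{ for every parameter $x$ of }\A_\phi .
\end{equation}

Let $x$ be an undeclared indeterminate of $\A_\phi$, and put
$u=\alpha(x)$. Changing $\alpha(x)$ to $u\cons u$, or to $\enc{u}{u}$,
alters no declared value and no node's set of atomic ingredients. So
it yields a skeleton. By~(\ref{eq:inst}), both messages are instances
of $u$, and $u$ must be an indeterminate. All other leaves go to
atoms. Thus $\alpha$ sends leaves injectively to leaves. Any such
substitution preserves and reflects the origination of leaves.

Suppose an indeterminate $x$ were declared. Changing $\alpha(x)$ to a
new nonce, or to a new text, would give another such substitution, and
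so another skeleton. No atom has both as instances, which
contradicts~(\ref{eq:inst}). Hence the declared values are atoms.

Since $(\zeta,\alpha)$ preserves origination, no member of $\non$
originates in $\A_\phi$. Every canonical map is $(\zeta,\alpha)$
followed by a homomorphism, so it preserves the origination of members
of $\unique$.
\end{proof}

Characteristic models are unique up to isomorphism. So whenever
Guttman's procedure returns one, $\cs$ returns an isomorphic one.

\section{Security Goals}\label{sec:goals}

In this section, \emph{arrow} means either ``homomorphism'' throughout
or ``map'' throughout. Fix a satisfiable $\phi$, and consider the
arrows from $\A_\phi$ to realized skeletons. Write $H'\le H$ if
$H=K\circ H'$ for an arrow $K$ that is injective on nodes. Call $H$ a
\emph{shape} if it is minimal, in the sense that every such $K$ is an
isomorphism. For homomorphisms, these are the shapes of~\cite{DGT07}.

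\begin{lemma}\label{lem:shape}
For every arrow $J\colon\A_\phi\to\C$ to a realized skeleton, there is
a shape $H\le J$.
\end{lemma}

\begin{proof}
Call a frame \emph{lean} if its declared values use only parameters
that occur in its messages. The frame $\A_\phi$ is lean, since every
message variable occurs in a role conjunct. So deleting the offending
declared values from the target of an arrow leaves an arrow from
$\A_\phi$, and the target stays realized. Thus every arrow under
consideration lies above one with a lean target.

If $H\le J$, the target of $H$ has no more nodes than $\C$. Each of
its messages has an instance in $\C$, which bounds its number of
leaves and limits its tags. Up to renaming nodes and parameters, there
are thus finitely many lean targets, and finitely many arrows to each.
Choose $H$ minimal in this finite preorder.

Suppose $H=K\circ H'$ with $K$ injective on nodes. Take $H''\le H'$
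with a lean target. Minimality gives $H\le H''\le H'$, so
$H'=L\circ H$ with $L$ injective on nodes. Now $K\circ L$ and
$L\circ K$ permute finite sets of nodes, and arrows are determined by
their action on nodes. So some positive power of each is the identity,
and $K$ is an isomorphism.
\end{proof}

\begin{thm}\label{thm:goal}
Let $G=\forall\vec x\,(\phi\supset\exists\vec y\,\psi)$ be a goal with
$\phi$ satisfiable. Suppose either that $\phi$ is stable and arrows
are homomorphisms, or that arrows are maps. Then the following are
equivalent.\footnote{If $G$ also has universal variables $\vec z$
absent from $\phi$, use $\forall\vec z\,\exists\vec y\,\psi$ in place
of $\exists\vec y\,\psi$. The proof is unchanged, because maps between
skeletons preserve this formula too. To see this, give $\vec z$
distinct new indeterminates and choose witnesses. In a true atomic
formula, a variable with one of these values can only be equated to a
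variable with the same value. So we may send these values anywhere,
while moving all other values by the map.}
\begin{enumerate}
\item $\Pi$ achieves $G$.
\item $\B,H\circ\sigma_\phi\models\exists\vec y\,\psi$ for every arrow
  $H\colon\A_\phi\to\B$ to a realized skeleton.
\item $\B,H\circ\sigma_\phi\models\exists\vec y\,\psi$ for every shape
  $H\colon\A_\phi\to\B$.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemmas~\ref{lem:pres} and~\ref{lem:quot}, each pair
$\B,H\circ\sigma_\phi$ in~(2) is a realized model of $\phi$. So (1)
implies (2), and (2) includes (3).

Assume (3), and let $\C,\tau$ be a realized model of $\phi$. Under
either hypothesis, the canonical map $J\colon\A_\phi\to\C$ is an
arrow. By Lemma~\ref{lem:shape}, $J=K\circ H$ for a shape $H$. Since
$K\circ H\circ\sigma_\phi=\tau$, Lemma~\ref{lem:pres} applied to $K$
gives $\C,\tau\models\exists\vec y\,\psi$.
\end{proof}

The wording of~\cite[Thm.~6.1]{G09} asks only for some assignment
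satisfying $\psi$. That assignment must be understood to extend
$H\circ\sigma_\phi$, as above. Otherwise the false goal
$\mathtt{R}(m,a,b)\supset a=b$ would pass the test.

\paragraph{Conclusion.} Equality, collinearity, antisymmetry and, for
stable claims, unique origination each force certain items to coincide
in every model. Identifying all such items at once settles these
requirements together. The result is a characteristic skeleton
whenever there is one, and a finiteness argument then reduces each
goal to its shapes.

\begin{thebibliography}{99}

\bibitem{B35} G.~Birkhoff. On the structure of abstract algebras.
\emph{Proc.\ Cambridge Philos.\ Soc.}\ 31, 1935.

\bibitem{CM77} A.~K. Chandra and P.~M. Merlin. Optimal implementation
of conjunctive queries in relational data bases. In \emph{STOC}, 1977.

\bibitem{DGT07} S.~F. Doghmi, J.~D. Guttman and F.~J. Thayer.
Searching for shapes in cryptographic protocols. In \emph{TACAS},
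2007. Proposition numbers in the extended version are as quoted
in~\cite{G09}.

\bibitem{DGR18} D.~J. Dougherty, J.~D. Guttman and J.~D. Ramsdell.
Homomorphisms and minimality for enrich-by-need security analysis.
arXiv:1804.07158, 2018.

\bibitem{G09} J.~D. Guttman. Security theorems via model theory. In
\emph{EXPRESS}, 2009. arXiv:0911.2036.

\bibitem{G14} J.~D. Guttman. Establishing and preserving protocol
security goals. \emph{J.\ Computer Security} 22, 2014.

\bibitem{MT26} B.~Mittal and A.~Thakkar. Trust a few: the weakest
assumptions a protocol needs. arXiv:2610.09730, 2026.

\bibitem{R12} J.~D. Ramsdell. Deducing security goals from shape
analysis sentences. arXiv:1204.0480, 2012.

\bibitem{R14} J.~D. Ramsdell. Proving security goals with shape
analysis sentences. arXiv:1403.3563, 2014.

\bibitem{spec} J.~D. Ramsdell, J.~D. Guttman, M.~D. Liskov and P.~D.
Rowe. \emph{The CPSA Specification}. The MITRE Corporation, 2009--2012.

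\bibitem{Rob65} J.~A. Robinson. A machine-oriented logic based on the
resolution principle. \emph{J.\ ACM} 12, 1965.

\bibitem{RGL16} P.~D. Rowe, J.~D. Guttman and M.~D. Liskov. Measuring
protocol strength with security goals. \emph{Int.\ J.\ Information
Security} 15, 2016.

\end{thebibliography}

\appendix
\section{Messages and Unification}

Robinson's algorithm~\cite{Rob65} decomposes encryptions and
concatenations, and binds indeterminates after an occurs check. Only
equations between two different atoms need further rules.
\begin{itemize}
\item Suppose both sides are keys, and one is $K$ or $K^{-1}$ for a
  non-symmetric key parameter $K$. Rewrite the equation as $K=w$. If
  $w=K^{-1}$, every solution makes $K$ symmetric, so bind $K$ to a new
  symmetric parameter. Otherwise bind $K$ to $w$.
\item In any other case, cancel the operators common to both sides. If
  two parameters of one sort remain, bind one to the other. If not,
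  there is no solution.
\end{itemize}
Every solution factors through each binding. A binding either removes
a parameter or trades a non-symmetric key parameter for a symmetric
one. So the algorithm halts, and it yields a most general unifier
$\theta$ whenever there is a solution.

A binding fixes all leaves built on the parameters that remain. The
only leaf it can introduce is the new symmetric parameter, which is
the image of $K$. Hence every leaf built on a parameter occurring in
$\theta(V)$ is $\theta(d)$ for some leaf $d$ built on a member of $V$.
This is the fact used in Prop.~\ref{prop:nec}.

\end{document}
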